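# A Tight Bound on the Number of Breakpoints for Markov Decision Processes with a Real-Valued Resource

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a limited real-valued resource changes its optimal action at certain resource levels, called breakpoints. Their number determines the size of an optimal policy and the cost of analytical solution methods. For exponential durations and a deadline, it has been known since 1968 to be finite but, to our knowledge, no explicit bound was known when states can be revisited. We consider Markov decision processes (MDPs) with $N$ states, $N+m$ state-action pairs and one resource of capacity $\Delta$ that changes by exponentially distributed amounts with rate $\lambda$. For $m\ge1$, we prove that some optimal policy has at most $(1+\lambda\Delta)(cmN)^m$ breakpoints, where $c$ is an absolute constant. The bound is independent of the transition probabilities and rewards. It also holds for a replenishable resource if the expected number of actions is bounded. For $N\ge20m$, we construct MDPs that need $(N/8m)^m$ breakpoints. The worst case is thus $\Theta(N^m)$ for fixed $m$ and $\lambda\Delta$. Finally, for fixed $m$, we compute $\epsilon$-optimal policies in time polynomial in the input length, $\lambda\Delta$, the bound on the expected number of actions and $\log(1/\epsilon)$.

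## 1 Introduction

Rovers and other autonomous vehicles run on supplies of time and energy whose consumption is uncertain [Bresina *et al.*, 2002]. Their plans therefore assign actions to intervals of resource levels. CPH [Marecki *et al.*, 2007] finds such plans by replacing the action durations with phase-type distributions and performing value iteration analytically, interval by interval. Its authors observe that the number of breakpoints between the intervals can grow exponentially during value iteration. They leave open the complexity of their method, how to reduce the number of breakpoints by approximation, and how to handle replenishable resources. All three issues depend on one question: how many breakpoints does the optimal policy itself have?

The existing answers are qualitative. Miller [1968] proved that finitely many breakpoints suffice for continuous-time MDPs with a deadline, and Rabe and Schewe [2011] proved this for games. The conditional decision procedure of Majumdar *et al.* [2020] relies on finiteness and tries each number of breakpoints in turn. In control theory, finiteness is known for conewise linear systems [Camlibel *et al.*, 2006], and uniform bounds of unspecified size are known for classes of piecewise analytic and piecewise affine systems [Sussmann, 1982; Shen, 2014]. Exponential lower bounds are known for the different model of one-clock priced timed games [Fearnley *et al.*, 2020]. Approximation algorithms with worst-case guarantees avoid the question by using a time grid, whose size grows like a power of $1/\epsilon$ [Fearnley *et al.*, 2011].

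If no state can be revisited, one can count breakpoints state by state. Cycles defeat this argument. Every breakpoint creates a kink in a value function, the kink can create breakpoints in other states, and these can create further breakpoints in the first state.

We show that, for a fixed number of choices and a fixed capacity, this feedback does not increase the order of the worst case. The differences between the values of competing actions form a vector that is close to a polynomial curve of degree $O(N+\log m)$ on every short interval. The error is small *relative to the length of the vector at each point*, no matter how many kinks there are. We can therefore split the interval into few pieces, discard one action on each piece, and repeat. Phases add states but no choices. For a fixed planning graph, the number of breakpoints is consequently polynomial in the number of phases and in $\lambda\Delta$.

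## 2 The Planning Problem

We use the model that CPH obtains after phase-type approximation and uniformization, and add replenishing actions. There is a set $S$ of $N$ states, and each state $s$ has a finite nonempty set $A(s)$ of actions. The number of *choices* is
$$m:=\sum_{s\in S}(|A(s)|-1).$$
A state that represents a phase has one action and does not contribute to $m$.

The agent has a resource level $t\in[0,\Delta]$. When it executes $a\in A(s)$, an amount $t'$ is drawn with density $\lambda e^{-\lambda t'}$. A *consuming* action lowers the level to $t-t'$, and execution stops without further reward if $t'\ge t$. A *replenishing* action raises the level to $\min(t+t',\Delta)$. After a completed action, the agent obtains expected reward $r(s,a)\ge0$ and moves to $s'$ with probability $P(s'|s,a)$. These probabilities may sum to less than one, in which case execution stops with the remaining probability. This also expresses discounting.

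We assume throughout that the expected number of actions started is at most some integer $H$, for every policy, state and level. If all actions are consuming, we speak of a *deadline problem*, and the assumption holds with $H=\lceil1+\lambda\Delta\rceil$. With discount factor $\gamma<1$, it holds with $H=\lceil1/(1-\gamma)\rceil$.

In all proofs, we rescale the resource so that $\lambda=1$. The optimal values then satisfy $V^*(s)=\max_aQ^*(s,a)$, where
$$Q^*(s,a)(t)=\begin{cases}r(s,a)(1-e^{-t})+\sum_{s'}P(s'|s,a)\,U^-(s')(t)&\text{if $a$ consumes}\\ r(s,a)+\sum_{s'}P(s'|s,a)\,U^+(s')(t)&\text{if $a$ replenishes}\end{cases}\tag{1}$$
and
$$U^-(s)(t)=\int_0^te^{-t'}V^*(s)(t-t')\,dt',\qquad U^+(s)(t)=\int_0^\infty e^{-t'}V^*(s)(\min(t+t',\Delta))\,dt'.\tag{2}$$
By Markov's inequality, execution continues after $k$ actions with probability at most $H/(k+1)$. A power of the Bellman operator is thus a contraction. Hence these equations have a unique bounded solution, it is continuous, and choosing maximizing actions is optimal.

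Let $B$ be the smallest number of intervals into which $[0,\Delta]$ can be divided so that, on each interval, every state has one action that is maximizing throughout. The $B-1$ division points are the *breakpoints*.

## 3 General Approach

We make three contributions. First, we bound $B$.

**Theorem 1.** *There is an absolute constant $c$ such that every planning problem of Section 2 with $m\ge1$ satisfies*
$$B\le(1+\lambda\Delta)(cmN)^m.$$

Second, we show that the exponent of $N$ is exact.

**Theorem 2.** *For all $m\ge1$, $N\ge20m$ and $\lambda,\Delta>0$, some deadline problem with $N$ states and $m$ choices satisfies $B\ge2(N/8m)^m$.*

Finally, we show that value iteration can be organized so that it never stores many more intervals than the optimal policy needs.

**Theorem 3.** *Given a planning problem of Section 2 with rational data, the bound $H$ and $\epsilon\in(0,1/2)$, one can compute $V^*$ with uniform error at most $\epsilon$, and an $\epsilon$-optimal policy, in time polynomial in the input length, $\lambda\Delta$, $H$, $\log(1/\epsilon)$ and $B$. The algorithm does not need to know $B$. For fixed $m$, its runtime is polynomial in the first four quantities alone.*

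We prove Theorem 1 in three steps. Step 1 writes the Bellman equations as a differential equation. Step 2 proves the approximation result with pointwise relative error. Step 3 uses it to discard actions. Section 7 proves Theorem 2, and the appendix proves Theorem 3.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm and its operator norm. We set $I:=[-1,1]$ and $\Omega:=\{z\in\mathbb C:|z|\le14\}$. We do not optimize constants.

## 4 Upper Bound: Step 1

Differentiating Equation (2) yields
$$U^-(s)'=V^*(s)-U^-(s),\qquad U^+(s)'=U^+(s)-V^*(s).$$
Let $R:=\max(1,\max_{s,a}r(s,a))$. We collect the functions $U^-(s)$, $U^+(s)$, $R(1-e^{-t})$ and $R$ in a vector $x(t)$ of dimension $n=2N+2$. By Equation (1), $Q^*(s,a)(t)=\ell_{s,a}(x(t))$ for linear forms $\ell_{s,a}$. Thus,
$$x'=Dx+Ev(x),\qquad v_s(x)=\max_{a\in A(s)}\ell_{s,a}(x),\tag{3}$$
for constant real matrices $D$ and $E$, where
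$$\|D\|\le2,\qquad\|E\|\le1,\qquad|\ell_{s,a}(x)|\le2\|x\|.\tag{4}$$
We use only (3) and (4) from now on. In particular, we do not use boundary conditions, which is why replenishment causes no difficulty.

If the actions are fixed, then Equation (3) is linear. Its solutions then obey a growth estimate of a classical type [Turán, 1984], for which we include a proof.

**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Let $\chi$ be a monic polynomial of degree $n\ge1$ whose roots have modulus at most one. If an entire function $f:\mathbb C\to\mathbb C^j$ satisfies $\chi(d/dz)f=0$, then $\max_\Omega|f|\le c_0^n\max_I|f|$.*

*Proof.* By taking inner products with unit vectors, we can assume that $j=1$. Let $\Lambda:=\max_\Omega|f|$. Cauchy's estimate gives $|f^{(i)}(0)|\le n!\,\Lambda$ for $i<n$.

Let $\mu_1,\ldots,\mu_n$ be the roots of $\chi$. In Newton form, the remainder of $z^k$ modulo $\chi$ is $\sum_{i<n}h_i\prod_{l\le i}(z-\mu_l)$. The divided difference $h_i$ is a sum of $\binom ki$ monomials in the roots. The absolute values of the coefficients of the remainder thus sum to at most $\sum_i\binom ki2^i\le3^k$. Consequently, $|f^{(k)}(0)|\le3^kn!\,\Lambda$ for all $k$.

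The Taylor polynomial $T$ of $f$ of degree less than $K$ therefore satisfies $|f-T|\le\delta\Lambda$ on $\Omega$, where $\delta:=e^{42}42^Kn!/K!$. Bernstein's growth inequality for polynomials gives $\max_\Omega|T|\le29^K\max_I|T|$, since $|z\pm\sqrt{z^2-1}|<29$ on $\Omega$. Hence,
$$\Lambda\le29^K\max_I|f|+(29^K+1)\,\delta\Lambda.$$
If $K\ge2n$, then $n!/K!\le1/\lceil K/2\rceil!$. Thus, $(29^K+1)\delta\le1/2$ for $K=\max(2n,K_0)$ with a large absolute constant $K_0$, and the lemma follows. □

## 5 Upper Bound: Step 2

A small uniform error says nothing about the sign of a function where the function is tiny, and breakpoints can cluster at arbitrarily small scales. The following lemma gives an error that shrinks with the function. It resembles the preparation theorems of Weierstrass and Malgrange [1966], but it applies to vectors, bounds the degree explicitly and needs no higher derivatives of $y$.

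**Lemma 2.** *Let $0<\kappa\le1/35$, let $d\ge1$ be an integer, and let $y:I\to\mathbb R^j$ satisfy*
$$y(\sigma)=f(\sigma)+\int_{-1}^\sigma g_\tau(\sigma)\,d\tau.$$
*Assume that $f$ and all $g_\tau$ are entire, that $g_\tau(z)$ is continuous in $(\tau,z)$, and that*
$$|f(z)|\le\kappa\,2^d\max_I|y|,\qquad|g_\tau(z)|\le\kappa\,|y(\tau)|\qquad(z\in\Omega,\ \tau\in I).$$
*Then there is a vector $p$ of real polynomials of degree less than $d$ such that*
$$|y(\sigma)-p(\sigma)|\le28\kappa\,|y(\sigma)|\quad\text{for all }\sigma\in I.$$

*Proof.* We call a complex polynomial $W$ *admissible* if it has degree exactly $d$ and all of its roots $\zeta$ satisfy $|\zeta|\le4$ and $\operatorname{Im}\zeta<0$. The proof has three stages. We construct admissible polynomials, show that every admissible upper bound on $|y|$ yields an approximation of $y$, and use this approximation to improve the upper bound.

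**Stage 1:** *If a real polynomial $G$ of degree at most $2d$ is positive on $\mathbb R$, then some admissible $W$ satisfies $G\le|W|^2\le2G$ on $I$.*

Write $G=G_1G_2$, where the monic polynomial $G_1$ contains exactly the roots of modulus at most 4. Both factors are positive on $\mathbb R$. Let $2(d-k)$ be the degree of $G_1$, so that $G_2$ has degree at most $2k$. If $k=0$, set $\widehat G:=G$.

Otherwise, let $\mu:=\min_IG_2$. The roots of $G_2$ have modulus larger than 4, so $\mu\ge(3/4)^{2k}G_2(0)$. For $|z|=4$, it holds that
$$|G_2(z)|\le2^{2k}G_2(0)<3^{2k}G_2(0)\le\mu|z|^{2k}.$$
By Rouché's theorem, $G_2(z)+\mu z^{2k}$ has $2k$ roots of modulus less than 4. Set $\widehat G(z):=G_1(z)(G_2(z)+\mu z^{2k})$.

In both cases, $\widehat G$ has degree $2d$, is positive on $\mathbb R$, has only roots of modulus at most 4, and lies between $G$ and $2G$ on $I$. Its roots in the lower half-plane define an admissible $W$ with $|W|^2=\widehat G$ on $\mathbb R$.

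**Stage 2:** *If $W$ is admissible and $|y|\le|W|$ on $I$, then some vector $p$ of real polynomials of degree less than $d$ satisfies $|y-p|\le7\kappa|W|$ on $I$.*

For $\tau\in I$, let $\Gamma_\tau$ be the positively oriented boundary of $\{z\in\Omega:\operatorname{Re}z\ge\tau\}$. It consists of a vertical chord and a circular arc, and it surrounds $\sigma\in I\setminus\{\tau\}$ exactly if $\sigma>\tau$. By Cauchy's formula,
$$y(\sigma)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{f(z)}{z-\sigma}\,dz+\frac1{2\pi i}\int_{-1}^1\oint_{\Gamma_\tau}\frac{g_\tau(z)}{z-\sigma}\,dz\,d\tau.\tag{5}$$
We split the kernel as in Hermite's interpolation formula, but use different polynomials in the two half-planes. Let $W_z$ be $W$ if $\operatorname{Im}z\ge0$, and the polynomial with the conjugate coefficients otherwise. Then $|W_z(\sigma)|=|W(\sigma)|$ for real $\sigma$, and
$$\frac1{z-\sigma}=\frac{W_z(z)-W_z(\sigma)}{W_z(z)(z-\sigma)}+\frac{W_z(\sigma)}{W_z(z)(z-\sigma)}.\tag{6}$$
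The first term is a polynomial in $\sigma$ of degree less than $d$. Its contribution to Equation (5) is thus a vector $p$ of such polynomials.

We now bound the contribution of the second term. On the chord of $\Gamma_\tau$, the point $z$ is at least as far as $\tau$ from every root of $W_z$, because these roots lie in the opposite half-plane. Hence,
$$|W_z(z)|\ge|W(\tau)|\ge|y(\tau)|.$$
On $\partial\Omega$, the point $z$ has distance at least 10 from every root, while every point of $I$ has distance at most 5. Hence,
$$|W_z(z)|\ge2^d\max_I|W|\ge2^d\max_I|y|.$$
It follows that $|f(z)/W_z(z)|\le\kappa$ on $\partial\Omega$ and $|g_\tau(z)/W_z(z)|\le\kappa$ on $\Gamma_\tau$. Therefore,
$$|y(\sigma)-p(\sigma)|\le\frac{\kappa|W(\sigma)|}{2\pi}\left(\oint_{\partial\Omega}\frac{|dz|}{|z-\sigma|}+\int_{-1}^1\oint_{\Gamma_\tau}\frac{|dz|}{|z-\sigma|}\,d\tau\right).$$
The first integral is at most $28\pi/13<7$. The arcs contribute at most 14 to the second one, and the chords contribute at most
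$$\int_{-1}^12\operatorname{arsinh}\frac{14}{|\tau-\sigma|}\,d\tau\le4\int_0^1\ln\frac{29}u\,du<18.$$
The estimate follows since $39/(2\pi)<7$. Taking real parts of the coefficients of $p$ does not increase the error, because $y$ is real.

**Stage 3:** *Iterate.* Let $\eta:=7\kappa\le1/5$. Stage 1, applied to a large constant, gives an admissible $W^{(0)}$ with $|y|\le|W^{(0)}|$ on $I$. Given such a polynomial $W^{(k)}$, obtain $p_k$ from Stage 2 and define, for real arguments,
$$G:=2|p_k|^2+2\eta^2|W^{(k)}|^2.$$
This real polynomial has degree at most $2d$, is positive on $\mathbb R$ and is at least $|y|^2$ on $I$. Stage 1 turns it into an admissible $W^{(k+1)}$. Since $|p_k|\le|y|+\eta|W^{(k)}|$, it holds on $I$ that
$$|y|^2\le|W^{(k+1)}|^2\le2G\le8|y|^2+12\eta^2|W^{(k)}|^2\le8|y|^2+\tfrac12|W^{(k)}|^2.$$
By induction, $|W^{(k)}|^2\le16|y|^2+2^{-k}|W^{(0)}|^2$ on $I$. The $p_k$ are thus uniformly bounded on $I$. Their degrees are bounded as well, so a subsequence converges. Its limit $p$ satisfies $|y-p|\le4\eta|y|=28\kappa|y|$ on $I$. □

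## 6 Upper Bound: Step 3

Fix a solution $x$ of Equation (3), with $m\ge1$. We call nonempty sets $A'(s)\subseteq A(s)$ *sufficient* on an interval $J$ if $v_s(x(t))=\max_{a\in A'(s)}\ell_{s,a}(x(t))$ for all $s\in S$ and $t\in J$.

**Lemma 3.** *There is an absolute constant $c_1$ with the following property. Let the sets $A'(s)$ be sufficient on an interval $J$ of length at most $1/(400\sqrt m)$, and let $j:=\sum_s(|A'(s)|-1)\ge1$. Then $J$ can be divided into at most $c_1mn$ intervals such that, on each of them, one action can be deleted and the sets remain sufficient.*

*Proof.* Choose a reference action $a_s\in A'(s)$ for each state. Let $y=Cx\in\mathbb R^j$ be the vector of the differences $\ell_{s,a}(x)-\ell_{s,a_s}(x)$ for $a\in A'(s)\setminus\{a_s\}$. If $y$ vanishes on all of $J$, we delete any non-reference action. Assume that it does not.

Since the sets are sufficient, $|v_s(x)-\ell_{s,a_s}(x)|\le|y|$ on $J$. By (3) and (4),
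$$x'=Mx+u,\qquad\|M\|\le4,\qquad\|u(t)\|\le|y(t)|,$$
where $M$ is the constant matrix of the reference actions and $u$ is continuous. Also, $|Cw|\le4\sqrt m\,\|w\|$ for all $w\in\mathbb C^n$.

Let $\rho\le1/(800\sqrt m)$ be half the length of $J$, and parametrize $J$ linearly by $I$. Variation of constants gives the representation in Lemma 2 with
$$f(z)=Ce^{(z+1)\rho M}x(-1),\qquad g_\tau(z)=\rho\,Ce^{(z-\tau)\rho M}u(\tau).$$
Let $\kappa:=1/(100\sqrt m)$. For $z\in\Omega$,
$$|g_\tau(z)|\le4\sqrt m\,\rho\,e^{60\rho}|y(\tau)|\le\kappa|y(\tau)|.$$
This implies $\max_I|f|\le2\max_I|y|$. Lemma 1 applies to $f$ with the characteristic polynomial of $\rho M$ and gives $\max_\Omega|f|\le2c_0^n\max_I|y|$. The assumptions of Lemma 2 thus hold for some $d=O(n+\log m)$. The resulting $p$ is not identically zero, and
$$|y-p|\le\frac{28\kappa}{1-28\kappa}\,|p|\le\frac{0.4}{\sqrt m}\,|p|\quad\text{on }I.\tag{7}$$

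The zeros of the vector $p$ divide $I$ into at most $d$ intervals. In their interiors, $p/|p|$ is a curve on the unit sphere. It meets almost every hyperplane through the origin fewer than $d$ times in total. By Crofton's formula, the length of a spherical curve is $\pi$ times its mean number of intersections with these hyperplanes. The total length is thus at most $\pi d$. We subdivide so that each piece has length at most $1/(2\sqrt m)$. The number of intervals is then at most
$$d+2\pi\sqrt m\,d=O\big(\sqrt m\,(n+\log m)\big)=O(mn).$$

Consider one of these intervals. At any chosen interior point, some coordinate satisfies $|p_i|\ge|p|/\sqrt m$. The same coordinate then satisfies $|p_i|\ge|p|/(2\sqrt m)>0$ in the entire interior. By Inequality (7), $y_i$ has no zero there and thus has constant sign. One of the two actions compared by $y_i$ is therefore at least as good as the other one on the whole interval, and we delete the other one. □

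*Proof of Theorem 1.* Divide $[0,\Delta]$ into at most $400\sqrt m\,(1+\Delta)$ intervals of length at most $1/(400\sqrt m)$. The sets $A(s)$ are sufficient on each of them. After $m$ rounds of Lemma 3, every state has one remaining action on every interval. Hence,
$$B\le400\sqrt m\,(1+\Delta)(c_1mn)^m.$$
The theorem follows from $n\le4N$ and $400\sqrt m\le800^m$. □

The proof applies to every solution of (3) under the bounds (4). It also applies if some maxima are replaced with minima, in which case one deletes the larger of the two actions. In the model of Miller [1968], actions can be changed at any moment. If its exit rates are at most one, then its optimality equation is
$$V(s)'=-V(s)+\max_a\Big(r(s,a)+\sum_{s'}P(s'|s,a)V(s')\Big).$$
This has the form (3) after appending one constant coordinate. The bound of Theorem 1 thus also holds for this model and its turn-based two-player version, with arbitrary terminal rewards and with $\lambda$ the largest exit rate.

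## 7 Worst-Case Instances

We first build functions with many sign changes and then realize them as differences of action values.

Fix an integer $b\ge1$. A *kernel* is a real polynomial $K$ of degree at most $2b+1$ with $K(0)=0$, extended by zero to negative arguments. We write $y_+:=\max(y,0)$ and $*$ for convolution. A function $y$ has *$k$ swings* in an interval if the interval contains points $u_1<v_1<\dots<u_k<v_k$ with $y(u_i)>0>y(v_i)$ for all $i$.

**Lemma 4.** *For all $m\ge1$ and $T>0$, there are kernels $K_1,\ldots,K_m$ such that the recursion $y_1:=K_1$, $y_i:=K_i*(y_{i-1})_+$ yields a function $y_m$ with $b^m$ swings in $(0,T)$.*

*Proof.* For $m=1$, take $K_1(t)=t\prod_{l=1}^{2b}(\theta_l-t)$ with distinct $\theta_l\in(0,T)$.

For the step from $m$ to $m+1$, let $T':=T/(b+1)$ and take kernels that give $b^m$ swings in $(0,T')$. For a finite nonnegative measure $\nu$ on $[0,T]$, let $\Phi(\nu)$ be the result of the recursion when it starts with $y_1=K_1*\nu$. The map $\Phi$ is positively homogeneous and commutes with delays, and $\Phi(\nu)(t)$ depends only on the restriction of $\nu$ to $[0,t]$. Since kernels are continuous, weak convergence of $\nu$ implies uniform convergence of $\Phi(\nu)$ on $[0,T]$. For the point mass $\delta_0$, the function $\Phi(\delta_0)$ has $b^m$ swings in $(0,T')$.

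Let $t_l:=lT'$ and $\nu:=\sum_{l=1}^bw_l\delta_{t_l}$ with $w_l>0$. On $(t_l,t_l+T')$,
$$\Phi(\nu)=w_l\,\Phi\Big(\delta_{t_l}+\sum_{i<l}\frac{w_i}{w_l}\delta_{t_i}\Big).$$
This function has $b^m$ swings there if $w_l$ is large enough compared to $w_1,\ldots,w_{l-1}$. Choosing the weights in this order gives $b^{m+1}$ swings in $(0,T)$.

It remains to replace $\nu$ with the positive part of a kernel. Let $q$ be a polynomial of degree less than $b$ with all $q(t_l)>0$, and let
$$K_0(t):=\eta^{-3}\,t\,\Big(\eta^2q(t)-\prod_{l=1}^b(t-t_l)^2\Big).$$
As $\eta\downarrow0$, this kernel is positive on $[0,T]$ only within distance $O(\eta)$ of the points $t_l$. The substitution $t=t_l+\eta u$ shows that the integral of $(K_0)_+$ near $t_l$ tends to
$$\frac{4\,t_l\,q(t_l)^{3/2}}{3\prod_{i\ne l}|t_l-t_i|}.$$
We choose $q$ by interpolation so that these limits are the $w_l$. Then $(K_0)_+\,dt$ converges weakly to $\nu$. For small $\eta$, the sequence $K_0,K_1,\ldots,K_m$ thus yields $b^{m+1}$ swings. □

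*Proof of Theorem 2.* All actions are consuming, and their transition probabilities sum to one. We use potential-based rewards [Ng *et al.*, 1999]: for a function $\psi:S\to\{0,1\}$, a transition from $s$ to $s'$ earns $1+\psi(s')-\psi(s)\ge0$. Define
$$\widetilde V(s)(t):=e^t\big(V^*(s)(t)-t+\psi(s)\big),$$
and define $\widetilde Q(s,a)$ from $Q^*(s,a)$ in the same way. Substituting into Equations (1) and (2) gives
$$\widetilde Q(s,a)=\psi(s)+\sum_{s'}P(s'|s,a)\,\mathcal J\widetilde V(s'),\qquad\widetilde V(s)=\max_a\widetilde Q(s,a),\tag{8}$$
where $\mathcal J$ denotes integration from 0.

The states are $(i,j,\pm)$ for $0\le i<m$ and $0\le j\le2b+1$, the state $(m,0,+)$, and a sink with a self-transition. Let $\psi$ be one at $(0,0,+)$ and zero elsewhere. The transitions are as follows.

- The states $(0,0,\pm)$ move to the sink.
- For $j\ge1$, the state $(i,j,\pm)$ moves to $(i,j-1,\pm)$.
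- For $1\le i\le m$, the state $(i,0,+)$ has two actions, specified by reals $\beta_{i,j}$ with $\sum_j|\beta_{i,j}|=1$. With probability $|\beta_{i,j}|$, the first action moves to $(i-1,j,\operatorname{sign}\beta_{i,j})$ and the second one moves to $(i-1,j,-\operatorname{sign}\beta_{i,j})$.
- For $1\le i<m$, the state $(i,0,-)$ has only the second of these actions.

Let $z_i:=\widetilde V(i,0,+)-\widetilde V(i,0,-)$, and let $y_i$ be the $\widetilde Q$-value of the first action in $(i,0,+)$ minus that of the second one. By Equation (8), $\widetilde V(i,j,+)-\widetilde V(i,j,-)=\mathcal J^jz_i$. Therefore,
$$z_0=1,\qquad y_i=\sum_j\beta_{i,j}\,\mathcal J^{j+1}z_{i-1},\qquad z_i=(y_i)_+\quad(i\ge1).$$
Thus, $y_1=\sum_j\beta_{1,j}t^{j+1}/(j+1)!$. For $i\ge2$, the function $y_i$ is the convolution of $(y_{i-1})_+$ with $\sum_j\beta_{i,j}t^j/j!$. Suitable coefficients reproduce the functions of Lemma 4 for $T=\Delta$, up to positive factors. The unique optimal action in $(m,0,+)$ then alternates along $2b^m$ resource levels, so $B\ge2b^m$.

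The construction has $m$ choices and $4m(b+1)+2$ states. We take $b=\lfloor(N-2)/(4m)\rfloor-1$, which is at least $N/(8m)$ for $N\ge20m$, and add unreachable states with one action each. □

The linear dependence of Theorem 1 on $\lambda\Delta$ is also necessary. Take a cycle $0\to1\to2\to0$ and a fourth state that chooses between moving to 1 and moving to 2. Let $\psi$ be one only at state 2. By Equation (8), the difference of the two action values is $y=\widetilde V(0)-\widetilde V(1)$. It satisfies $y''+y'+y=0$ with $y(0)=0$ and $y'(0)=-1$, and thus changes sign at every multiple of $2\pi/\sqrt3$.

## 8 Conclusions

Analytical methods for planning with a real-valued resource depend on optimal policies having few breakpoints. We showed that the worst-case number is $\Theta(N^m)$ for fixed $m\ge1$ and $\lambda\Delta$, even with cycles and replenishment. The bound yields an algorithm whose runtime, for fixed $m$, is polynomial in the input length, $\lambda\Delta$, $H$ and the number of correct digits. These results concern the phase-type model itself and do not include the error of fitting it to other distributions. Our bounds differ by a factor of $m^{O(m)}$ when $m$ grows. For example, with two actions per state and fixed $\lambda\Delta$, they place the worst case between $2^{\Omega(N)}$ and $2^{O(N\log N)}$. It remains open to close this gap, to find the exact joint dependence on $N$ and $\lambda\Delta$, and to treat several resources.

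## References

[Atkinson, 1973] K. Atkinson. Iterative variants of the Nyström method for the numerical solution of integral equations. *Numerische Mathematik*, 22, 1973.

[Bresina *et al.*, 2002] J. Bresina, R. Dearden, N. Meuleau, D. Smith, and R. Washington. Planning under continuous time and resource uncertainty: A challenge for AI. In *UAI*, 2002.

[Camlibel *et al.*, 2006] M. K. Camlibel, J.-S. Pang, and J. Shen. Conewise linear systems: Non-Zenoness and observability. *SIAM Journal on Control and Optimization*, 45(5), 2006.

[Fearnley *et al.*, 2011] J. Fearnley, M. Rabe, S. Schewe, and L. Zhang. Efficient approximation of optimal control for continuous-time Markov games. In *FSTTCS*, 2011.

[Fearnley *et al.*, 2020] J. Fearnley, R. Ibsen-Jensen, and R. Savani. One-clock priced timed games are PSPACE-hard. In *LICS*, 2020.

[Majumdar *et al.*, 2020] R. Majumdar, M. Salamati, and S. Soudjani. On decidability of time-bounded reachability in CTMDPs. In *ICALP*, 2020.

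[Malgrange, 1966] B. Malgrange. *Ideals of Differentiable Functions*. Oxford University Press, 1966.

[Marecki *et al.*, 2007] J. Marecki, S. Koenig, and M. Tambe. A fast analytical algorithm for solving Markov decision processes with real-valued resources. In *IJCAI*, 2007.

[Miller, 1968] B. Miller. Finite state continuous time Markov decision processes with a finite planning horizon. *SIAM Journal on Control*, 6(2), 1968.

[Ng *et al.*, 1999] A. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

[Rabe and Schewe, 2011] M. Rabe and S. Schewe. Finite optimal control for time-bounded reachability in CTMDPs and continuous-time Markov games. *Acta Informatica*, 48, 2011.

[Shen, 2014] J. Shen. Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. *SIAM Journal on Optimization*, 24(4), 2014.

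[Sussmann, 1982] H. Sussmann. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *Journal of Differential Equations*, 43, 1982.

[Turán, 1984] P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.

## Appendix

The algorithm alternates between reducing the error and reducing the number of intervals. The first part adapts the two-grid method for integral equations [Atkinson, 1973]. The second part carries out the suggestion of Marecki *et al.* [2007] to remove breakpoints by approximating the value functions.

*Proof of Theorem 3.* Norms of functions are suprema over $[0,\Delta]$. Let $U:=(U^-,U^+)$. For a bounded measurable estimate $Z$ of $U$, define $\mathcal SZ$ by inserting $Z$ into Equation (1), maximizing over the actions and applying Equation (2). Then $\mathcal SU=U$ and $\|U\|\le HR$. We use three properties of $\mathcal S$.

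(a) The map $\mathcal S$ is non-expansive, and $\mathcal S^{2H}$ is a contraction with factor $1/2$. Indeed, $\mathcal S^{2H}$ consists of $2H-1$ Bellman updates between two non-expansive maps, and execution continues after $2H-1$ actions with probability at most $1/2$.

(b) The function $\mathcal SZ-\mathcal SZ'$ is Lipschitz in $t$ with constant $2\|Z-Z'\|$. This follows by differentiating Equation (2).

(c) If $Z$ is piecewise polynomial with rational data, then a function of the same kind within distance $2^{-k}$ of $\mathcal SZ$ can be computed in time polynomial in the input length, the size of $Z$, $\Delta$ and $k$. To do so, replace the exponentials with Taylor polynomials, isolate and approximate the real roots of the differences between action values, and integrate piece by piece.

We maintain a piecewise polynomial $Z$ and a number $\delta$ with $\|Z-U\|\le\delta$. Initially, $Z=0$ and $\delta=HR$. Each round halves $\delta$, and we stop when $\delta\le\epsilon/(2H)$. Choose $d=O(\log(HR/\epsilon))$ such that, with $\theta:=1/(16(d+1))$,
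$$HR\,4^d/d!\le\theta\epsilon/(2H).\tag{9}$$
Let $K:=2H\lceil\log_2(2/\theta)\rceil$ and $h:=\theta/(12K)$. Let $\Pi$ denote piecewise linear interpolation on the uniform grid with $\lceil\Delta/h\rceil$ cells. A round has two stages.

**Stage 1:** *Reduce the error.* Let $\widehat{\mathcal S}$ denote the computation in (c) with error at most $\delta h$. Compute
$$Z_1:=\widehat{\mathcal S}Z,\qquad Z_{k+1}:=Z_1+\Pi(\widehat{\mathcal S}Z_k-Z_1)\quad(1\le k<K).$$
All $Z_k$ are polynomial on the common refinement of the grid and the intervals of $Z_1$. Only rounded grid values change with $k$, so their sizes do not grow.

The difference $Z_{k+1}-\mathcal SZ_k$ is within $3\delta h$ of the interpolation error of $\mathcal SZ_k-\mathcal SZ$. By (b), this error is at most $h\|Z_k-Z\|$. Thus, $\|Z_{k+1}-\mathcal SZ_k\|\le6\delta h$ as long as $\|Z_k-U\|\le2\delta$. By (a) and induction, this condition continues to hold, and $\|Z_k-\mathcal S^kZ\|\le6k\delta h$ for all $k\le K$. The function $Y:=Z_K$ therefore satisfies
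$$\|Y-U\|\le\big(2^{-K/(2H)}+6Kh\big)\delta\le\theta\delta.$$

**Stage 2:** *Reduce the number of intervals.* Start with $J=[0,\Delta]$. Compute the coordinatewise $L^2(J)$-projection $\pi_JY$ onto the polynomials of degree less than $d$. Accept $J$ if $Y$ and $\pi_JY$ differ by at most $\delta/8$ on $J$, which can be decided in polynomial time by root isolation. Otherwise, bisect $J$ and recurse. On each accepted interval, let the new $Z$ be $\pi_JY$, with coefficients rounded so that its values change by at most $\delta/8$. Then $\|Z-U\|\le(\theta+1/4)\delta\le\delta/2$.

We now count the accepted intervals. The Legendre expansion and the Cauchy-Schwarz inequality show that $\pi_J$ has norm at most $(\sum_{k<d}(2k+1))^{1/2}=d$ with respect to the supremum norm. Suppose that $U$ is within $\theta\delta$ of a polynomial of degree less than $d$ on $J$. Then $Y$ and $\pi_JY$ differ by at most $2(d+1)\theta\delta=\delta/8$, and $J$ is accepted. This happens in each of the following cases.

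- $J$ has length at most one and no breakpoint in its interior. Equation (3) is then linear on $J$, with a matrix of norm at most 4. The $d$-th derivative of $U$ is thus at most $4^dHR$, and Taylor's theorem and Inequality (9) apply.
- $J$ has length at most $\theta\delta/(2HR)$. A constant then suffices, since $U$ is Lipschitz with constant $2HR$.

The recursion thus has depth $L=O(\log((1+\Delta)HR/\epsilon))$. It rejects $O(\Delta)$ intervals of length more than one, and fewer than $B$ other intervals at each depth. The new $Z$ consequently has $O(\Delta+BL)$ intervals, degree less than $d$ and coefficients of polynomial bit length. These bounds do not depend on the previous round. There are $O(\log(HR/\epsilon))$ rounds, which gives the stated runtime.

At the end, inserting $Z$ into Equation (1) gives all action values, and hence $V^*$, with error at most $\epsilon/(2H)$. The policy that maximizes these values loses at most $\epsilon/H$ per action started, and thus at most $\epsilon$ in expectation. The claim for fixed $m$ follows from Theorem 1, and from $B=1$ if $m=0$. □
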